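# Learning k-Term DNF Formulas with Quantum Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to logarithmic factors, the number of queries needed to exactly learn a $k$-term DNF formula over $n$ variables when membership queries may be made in superposition and equivalence queries remain classical. The answer is
$$k\sqrt n+k\cdot\min(k,n),$$
compared with $kn$ for a classical learner. Thus quantum queries save a factor of $\sqrt n$ for up to $\sqrt n$ terms, the saving then declines, and at $n$ terms it disappears.

For the special case of monotone DNF formulas, we give a simpler, polynomial-time algorithm and show that the saving does not decline: the answer is $k\sqrt n$.

## 1 Introduction

Blum and Rudich [8] showed that $k$-term DNF formulas can be learned from membership and equivalence queries in time $n\cdot k^{O(k)}$, and in the journal version of their paper, $n\cdot 2^{O(k)}$. Alman, Nadimpalli, Patel and Servedio [1] have since obtained time $\mathrm{poly}(n)\cdot 2^{\tilde O(\sqrt k)}$. Our subject is the factor $n$. In [8] it comes from passes over all the variables. One such pass queries every neighbor of a positive example to find the conjunction $\hat T$ of literals that cannot be flipped. Another, the "random sweep," helps move the example into a single term. Classically this factor is unavoidable: the query complexity of the class is $kn$, up to logarithms.

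We ask whether a quantum learner must pay for these passes. Grover search [13] does not shorten them, since $\hat T$ may consist of an arbitrary half of the variables. If the target is a single term, however, finding $\hat T$ is a group testing problem, and an algorithm of Belovs [6] solves it with $O(\sqrt n)$ queries. That algorithm flips many variables at once, and its promise fails as soon as there are two terms. Flipping variables outside $\hat T$ may then falsify the formula, and flipping a set that meets $\hat T$ may land in another term.

We show that the other terms cost only an additive $\tilde O(k)$ queries per term. Specifically, we give an algorithm that uses $\tilde O(k\sqrt n+k^2)$ queries in all (Theorem 7), and we prove a lower bound of $\tilde\Omega(k\sqrt n+k\min(k,n))$ (Theorem 9). For $k>n$ the lower bound is met by the classical halving algorithm [15], which uses $O(kn)$ equivalence queries. Monotone DNF, which has the same classical query complexity, behaves differently: $\tilde O(k\sqrt n)$ queries suffice for every $k$ (Theorem 3). This improves on the $O(kn)$ queries of Angluin's algorithm [3] and is also optimal up to logarithms.

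Our aim is to minimize queries, and we do not improve on the running time of [1]. The general algorithm takes time $n^{O(k\log 2k)}$. With $\mathrm{poly}(k,\log n)$ more queries it takes time $\mathrm{poly}(n)\cdot2^{O(k\log^2 k)}$ (Theorem 8). So DNF formulas of $O(\log n/(\log\log n)^2)$ terms can be learned in polynomial time with $\tilde O(\sqrt n)$ queries.

The closest earlier work is Belovs's theorem, which is essentially the case $k=1$. Montanaro and Shao [16] made it time-efficient and applied it to learning hidden graphs, that is, monotone DNF with terms of size two. Bshouty and Jackson [11] learn DNF from quantum examples, but approximately and under the uniform distribution. For separations between quantum and classical exact learning in general, see [4]. We know of no earlier exact learner using $o(n)$ queries for terms of unrestricted size, even for $k=2$.

### 1.1 Definitions

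The target is $F=T_1+\dots+T_k$ over variables $X_1,\dots,X_n$, and the learner knows $k$. We treat a term $T$ as a set of literals and write $V(T)$ for the set of their indices. The *distance* between two terms is the number of literals that belong to exactly one of them.

We borrow some notation from [8]. The example $\mathit{flip}(x,I)$ is $x$ with the bits indexed by $I$ complemented. The set of target terms that $x$ satisfies is $\mathcal S(x)$. The set $L(x)$ contains the index of one falsified literal from each remaining term, so $|L(x)|\le k$. If $I$ misses $L(x)$, then $\mathcal S(\mathit{flip}(x,I))\subseteq\mathcal S(x)$. An index $i$ is *sensitive* at a positive example $x$ if $\mathit{flip}(x,i)$ is negative. In that case $i\in V(T)$ for every $T\in\mathcal S(x)$.

A *membership query* applies the unitary map $|x,b\rangle\mapsto|x,b\oplus F(x)\rangle$. An *equivalence query* is classical. The learner names any Boolean function, and an adversary either confirms that it equals $F$ or supplies an example on which they differ. The learner must obtain a confirmation with probability at least $2/3$, and we count queries of both kinds.

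The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log(nk)$. "With high probability" means with failure probability at most $(nk)^{-c}$, for a constant $c$ of our choice.

### 1.2 High-Level Structure of the Algorithm

We run the group testing algorithm around a positive example even though its promise may fail. Section 2 shows that with $\tilde O(\sqrt n)$ queries we get either $\hat T$ or an explicit reason for the failure. The reason yields two positive examples with no term in common, and we recurse on one of them. The idea of branching when a learner for a simpler class fails is due to Bshouty [10].

The main difficulty is to avoid paying $\sqrt n$ repeatedly for the same interfering term. Fixing a few variables to switch terms off is an old device [2][8]. We show that once an example of a term has been stored, suitable variables can be found by classical binary search. The whole algorithm then makes only $O(k)$ expensive attempts.

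The recursion finds each term up to $\tilde O(k)$ literals. Following [1], we call these approximations *stems* and finish with Littlestone's Winnow algorithm [15]. This takes $\tilde O(k)$ equivalence queries per term.

## 2 Preliminaries

We use one classical fact and three quantum ones.

**Fact 1** *Given a positive example $x$ and a negative example $y$, with $\lceil\log n\rceil$ queries one can find a positive example $u$ and an index $a$ sensitive at $u$, such that $u[a]=x[a]\ne y[a]$ and $u$ agrees with $x$ wherever $y$ does.*

**Proof:** Form a path from $x$ to $y$ by flipping the differing bits one at a time. Bisect it to find a positive example followed by a negative one. ■

**Fact 2** ([13]; see [14]) *Given quantum access to a predicate on $\{1,\dots,N\}$, where $N\le nk$, with high probability one can find the first position $j$ satisfying it using $\tilde O(\sqrt j)$ evaluations, or report that there is none using $\tilde O(\sqrt N)$.*

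By Cauchy–Schwarz, $s$ such searches, each starting where the last one stopped, cost $\tilde O(s+\sqrt{sN})$ in all.

**Fact 3** ([9]) *If a quantum circuit that makes no queries outputs an item satisfying a predicate with probability at least $\gamma$, then such an item can be found with high probability using $\tilde O(1/\sqrt\gamma)$ evaluations of the predicate.*

**Fact 4** ([6]) *Let $A$ be an unknown subset of a set $U$. Given quantum access to the function that tells, for each $P\subseteq U$, whether $P$ meets $A$, one can find $A$ with probability at least $2/3$ using $O(\sqrt{|U|})$ queries.*

For statements about running time we use the polynomial-time version of Fact 4 from [16].

Now let $x$ be positive, let $W$ be a set of indices, and let $A$ consist of the indices in $W$ that are sensitive at $x$. Call $P\subseteq W$ a *conflict* if either

1. $P$ misses $A$ and $\mathit{flip}(x,P)$ is negative, or
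2. $P$ meets $A$ and $\mathit{flip}(x,P)$ is positive.

The following theorem removes the promise from Fact 4. It uses the hybrid argument of [7]. A related problem, locating a difference between two inputs that a quantum algorithm distinguishes, is studied in [12].

**Theorem 1** *There is a procedure* **Scan**$(x,W)$ *that uses $\tilde O(\sqrt n)$ membership queries and with high probability returns either $A$, or a conflict $P$ together with $P\cap A$.*

**Proof:** Let $g(P)=1-F(\mathit{flip}(x,P))$. To *try* a set $U\subseteq W$, run the algorithm of Fact 4 on $U$ with oracle $g$, repeating $\Theta(\log nk)$ times. Check each output $A'$ by searching for an $i\in U$ whose membership in $A'$ disagrees with $g(\{i\})$. The try succeeds if some output passes the check. Sets of size at most one are handled by a direct query and always succeed.

A try costs $\tilde O(\sqrt{|U|})$ queries. With high probability, a successful try yields $A\cap U$, and a try fails only if a single run outputs $A\cap U$ with probability less than $1/3$.

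First try $W$, and stop if this succeeds. Otherwise, cut the failed set into halves and try both. If either fails, continue with that half. After $O(\log n)$ tries we reach a set $U$ that has failed although both of its halves have succeeded. So we now know $A\cap U$.

Consider the *ideal run*, in which the algorithm of Fact 4 is given the correct group testing oracle for $A\cap U$. This oracle differs from $g$ exactly on the conflicts inside $U$. Let $q=O(\sqrt n)$ be the number of queries, and let $\gamma_j$ be the probability that measuring the $j$th query of the ideal run gives a conflict.

The ideal run outputs $A\cap U$ with probability at least $2/3$, and the real run does so with probability less than $1/3$. Their final states are therefore at Euclidean distance at least $1/3$. Replacing the oracle calls one at a time bounds this distance by $2\sum_j\sqrt{\gamma_j}$. Hence
$$\frac1q\sum_j\gamma_j\ \ge\ \Big(\frac1q\sum_j\sqrt{\gamma_j}\Big)^2\ \ge\ \frac1{36q^2}.$$
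Since we know $A\cap U$, we can sample a random query of the ideal run without querying $F$. Testing whether the sample is a conflict takes one query. So Fact 3 finds a conflict with $\tilde O(q)$ queries. ■

Define a *split* to be a triple $(u,v,a)$ in which $u$ and $v$ are positive, $a$ is sensitive at $u$, and $v[a]\ne u[a]$. Note that $v$ falsifies every term of $\mathcal S(u)$ at index $a$.

**Lemma 2** *Given a conflict $P$ and the set $P\cap A$, with $O(\log n)$ queries one can find a split $(u,v,a)$ such that $a\in W$ and both $u$ and $v$ agree with $x$ outside $W$.*

**Proof:** For a conflict of the first kind, apply Fact 1 to $x$ and $\mathit{flip}(x,P)$ to get $u$ and $a\in P$. Since $a\notin A$, the example $v=\mathit{flip}(x,a)$ is positive. For the second kind, take $u=x$, $v=\mathit{flip}(x,P)$, and any $a\in P\cap A$. ■

## 3 Monotone DNF

We begin with monotone targets, where the recursion can be seen by itself. The learner repeatedly proposes the disjunction of the terms it has stored, and calls the following procedure on each counterexample.

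**Procedure Explore-monotone**$(x)$:

1. *Let $W=\{i:x[i]=1\}$ and run* **Scan**$(x,W)$. **[$\tilde O(\sqrt n)$ queries]**
2. *If this returns $A$, query $\mathit{flip}(x,W\setminus A)$. If that example is positive, store the term $\bigwedge_{i\in A}X_i$ and return. If it is negative, then $W\setminus A$ is a conflict.* **[1 query]**
3. *Turn the conflict into a split $(u,v,a)$.* **[$O(\log n)$ queries]**
4. *Call* **Explore-monotone**$(v)$. *Then set $x:=u$ and go to Step 1.*

**Theorem 3** *Monotone $k$-term DNF formulas can be learned in polynomial time with $\tilde O(k\sqrt n)$ membership queries and at most $k+1$ equivalence queries, each of which is a monotone $k$-term DNF.*

**Proof:** Assume that **Scan** does not err. If Step 2 stores a term, then $\mathit{flip}(x,W\setminus A)$ satisfies a target term $T$ with $V(T)\subseteq A$. Since $x$ also satisfies $T$, we have $A\subseteq V(T)$. So every stored term is a target term, and every counterexample is positive.

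We claim that $x$ satisfies no stored term whenever Step 1 begins. This is true of a counterexample. In Step 4, both $u$ and $v$ lie coordinatewise below $x$, so they satisfy no previously stored term. By monotonicity $u[a]=1$, and so $v[a]=0$. The terms stored during the recursive call are satisfied by $v$, so they omit $X_a$. If $u$ satisfied one of them, so would the negative example $\mathit{flip}(u,a)$. This proves the claim.

Thus each call stores a new term when it returns. The recursion has finite depth because $v$ has fewer ones than $x$, so there are at most $k$ calls in all. Each **Scan** either ends a call or starts one, so there are at most $2k$ of them. With high probability none of these errs. ■

## 4 k-Term DNF

In the general case a query can enter a term that we have already found, and we must prevent this by fixing variables. For an example $x$ and a set of indices $Z$, say that $(x,Z)$ *kills* a term if $x$ falsifies one of its literals with index in $Z$.

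The learner stores *records* $(r,\sigma)$, where $r$ is a positive example and $\sigma$ is a term, called the *stem*. A record is *good* if every term of $\mathcal S(r)$ contains $\sigma$ and has at most $12k$ other literals. A target term is *known* if it belongs to $\mathcal S(r)$ for some record. A pair $(x,Z)$ is *clean* if

- $x$ is positive,
- $(x,Z)$ kills every known term, and
- $|Z|$ is at most $k$ plus the number of target terms that $(x,Z)$ kills.

In particular, a clean pair has $|Z|\le2k$. We first show how to obtain records from a clean pair, then how to produce a clean pair, and then how to combine the two.

A *fault* is any of the following: **Scan** or a search errs, a record that is not good is stored, or the procedure of Section 4.2 returns a pair that is not clean. We analyze the algorithm up to its first fault, and bound the probability of a fault in Section 4.3.

### 4.1 Using a clean pair

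The next sub-procedure takes a negative example $y$, a set of indices $B$, and a positive example $r$. It enlarges its caller's set $Z$. The set $B$ will be empty until Section 4.2.

**Procedure Kill**$(y,B,r)$:

1. *Let $r^*$ agree with $y$ on $Z\cup B$ and with $r$ elsewhere. If $r^*$ is negative, return.*
2. *Apply Fact 1 to $r^*$ and $y$, add the resulting index to $Z$, and go to Step 1.*

**Lemma 4** *Each index added by* **Kill** *lies outside $B$, is one at which $y$ and $r$ differ, and increases the number of target terms killed by $(y,Z)$. On return, $(y,Z\cup B)$ kills every term of $\mathcal S(r)$. The cost is one query, plus $O(\log n)$ for each index added.*

**Proof:** Fact 1 gives a positive example $u$ that agrees with $y$ on $Z\cup B$, and a sensitive index $a$ with $u[a]=r^*[a]\neq y[a]$. So $a\notin Z\cup B$ and $r[a]\ne y[a]$. A term of $\mathcal S(u)$ is not killed by $(y,Z)$, but is killed once $a$ is added.

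On return, $r^*$ falsifies each term of $\mathcal S(r)$. It must do so at an index where it differs from $r$. Such an index is in $Z\cup B$, where $r^*$ agrees with $y$. ■

We can now give the general recursion. Each call has its own copy of $Z$. Step 2 is the procedure **Random-flip** of [8], with the indices of $Z$ held fixed and a check added.

**Procedure Explore**$(x,Z)$:

1. *Run* **Scan** *on $x$ and the indices outside $Z$. If it returns a conflict, go to Step 3.*
2. *Let $A$ be the set returned, and let $\sigma$ consist of the literals satisfied by $x$ with index in $A$. Let $r$ agree with $x$ on $Z\cup A$ and be uniformly random elsewhere.*
   - *If $r$ is negative, the indices where it differs from $x$ form a conflict.*
   - *Otherwise, search for an $i\in A$ such that $\mathit{flip}(r,i)$ is positive. If there is one, the indices where $\mathit{flip}(r,i)$ differs from $x$ form a conflict.*
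   - *If neither test gives a conflict, store $(r,\sigma)$ and return.*
3. *Turn the conflict into a split $(u,v,a)$, and call* **Explore**$(v,Z\cup\{a\})$.
4. *For each record $(r',\sigma')$ stored during that call, run* **Kill**$(\mathit{flip}(u,a),\emptyset,r')$. *Then set $x:=u$ and go to Step 1.*

**Theorem 5** *Suppose that every top-level call of* **Explore** *is made on a clean pair. Then, up to the first fault:*

*(a) at most $k$ records are stored, and every completed call stores at least one;*

*(b) all calls together execute Step 1 at most $4k$ times and use $\tilde O(k\sqrt n+k^2)$ queries;*

*(c) each execution of Step 2 stores a record that is not good with probability at most $k2^{-10k}$.*

**Proof:** By Lemma 2, all the examples $x,u,v,r$ arising within a call, including those in its recursive calls, agree with its initial example on its initial set $Z$.

We show by induction that $(x,Z)$ is clean whenever Step 1 begins. In Step 3, the pair $(v,Z\cup\{a\})$ kills everything that $(x,Z)$ kills. It also kills the terms of $\mathcal S(u)$, which $(x,Z)$ does not. So the recursive call is made on a clean pair.

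Now consider Step 4, and let $y=\mathit{flip}(u,a)$. Each new record has $r'[a]=v[a]=y[a]$, so by Lemma 4 the index $a$ is not added to $Z$. Hence $u$ and $y$ agree on $Z$ throughout the step. The terms known before the recursive call remain killed. By Lemma 4, the newly known terms become killed, and each added index kills an additional term. So $(u,Z)$ is clean at the end of the step.

When a record $(r,\sigma)$ is stored, $r$ agrees with $x$ on $Z$ and so satisfies no previously known term. Each record therefore makes a new term known. A call returns only by storing a record, and (a) follows.

A recursive call kills more terms than its caller, and a positive example leaves some term unkilled. So at most $k$ calls are in progress at once. At most $k$ calls are completed, so at most $2k$ are started. Each execution of Step 1, except one interrupted by a fault, ends a call or starts one. This gives at most $3k+1\le 4k$ executions, and Steps 1 to 3 cost $\tilde O(k\sqrt n)$ in total. Step 4 is executed at most $k$ times, with at most $k$ runs of **Kill** each time. Each call of **Explore** adds at most $k$ indices to its set $Z$. So Step 4 costs $O(k^2\log n)$ in total, which proves (b).

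For (c), a record is stored only if every index of $A$ is sensitive at $r$. Then every term of $\mathcal S(r)$ contains $\sigma$. A term with more than $12k$ other literals has more than $10k$ indices outside $Z\cup A$. The random example $r$ satisfies any one such term with probability at most $2^{-10k}$. ■

### 4.2 Producing a clean pair

Inside the recursion, the split supplied a negative example from which to run **Kill**. A counterexample comes with no such help. We show that suitable negative examples can be found whenever the counterexample's terms are far from all the stems. Let
$$p=\frac1{100k},\qquad w_0=\Big\lceil\frac{\ln(100k^2)}p\Big\rceil,\qquad w=2w_0+2k.$$
Call a target term *spotted* if it is within distance $w$ of a stored stem. Call a positive example *fresh* if it satisfies no spotted term.

The procedure begins with a thinned version of the random sweep of [8]. Its purpose is to falsify those stems that have many literals outside a term of the example.

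**Procedure Get-clean-pair**$(x)$:

1. *Put each index into a set $W$ independently with probability $p$. If $|W|>20pn$, give up.*
2. *Set $z:=x$. Visit the indices $i\in W$ in order. Replace $z$ by $\mathit{flip}(z,i)$ whenever that example is positive and $i\in V(\sigma)$ for some stem $\sigma$ that $z$ currently satisfies.*
3. *Set $Z:=\emptyset$. For each record $(r,\sigma)$:*
   - *If $z$ falsifies a literal of $\sigma$, add the index of one such literal to $Z$.*
   - *Otherwise, make $t=\Theta(\log nk)$ trials. In each trial, put every index outside $V(\sigma)\cup Z$ into a set $B$ independently with probability $p$, and query $y=\mathit{flip}(z,B)$. If $y$ is negative, run* **Kill**$(y,B,r)$. *If fewer than $t/2$ of the trials are negative, give up.*
4. *Return $(z,Z)$.*

**Theorem 6** *Suppose there are at most $k$ records, all good. Then* **Get-clean-pair** *uses $\tilde O(\sqrt n+k)$ queries, and with high probability it either gives up or returns a clean pair. If $x$ is fresh, it returns a clean pair with probability at least $1/2$.*

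**Proof:** We first count queries. Each flip in Step 2 falsifies some stem for the rest of the sweep, so there are at most $k$ flips. We find each flip by Fact 2. Since $|W|\le n/(5k)$, the step costs $\tilde O(k+\sqrt{k|W|})=\tilde O(k+\sqrt n)$.

During a trial in Step 3, the set $Z$ stays disjoint from $B$, so $y$ and $z$ agree on $Z$. Each index added by **Kill** therefore increases the number of terms killed by $(z,Z)$. At most $k$ other indices are added. This gives the size condition for a clean pair, and shows that Step 3 costs $O(kt+k\log n)$.

Next we show that a returned pair kills each known term $G$. Let $G\in\mathcal S(r)$ for a record $(r,\sigma)$. If $z$ falsifies $\sigma$, then $G$ is killed because it contains $\sigma$. Otherwise, in each trial, whatever has happened before, $B$ meets $V(G)$ with probability at most $12kp=0.12$. By a Chernoff bound, with high probability this occurs in fewer than $t/2$ trials. So unless we give up, some trial is negative and has $B$ disjoint from $V(G)$. After that trial $(y,Z\cup B)$ kills $G$, and hence so does $(z,Z)$. A union bound covers all known terms.

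Finally, suppose $x$ is fresh. Choose one falsified literal from each stem that $x$ does not satisfy, and let $L'$ be the set of their indices. With probability at least $1-0.05-0.02-0.01$, the following three statements hold:

- $|W|\le20pn$, by Markov's inequality;
- $W$ misses $L(x)\cup L'$, a set of size at most $2k$;
- $W$ meets $V(\sigma)\setminus V(T)$ for every stem $\sigma$ and target term $T$ for which this set has size at least $w_0$, since $k^2e^{-pw_0}\le0.01$.

Assume they hold. Let $z$ be the result of Step 2, let $T\in\mathcal S(z)$, and let $\sigma$ be a stem satisfied by $z$. By the second statement, $x$ also satisfies $T$ and $\sigma$. So every example in the sweep satisfies both. An index of $W$ in $V(\sigma)\setminus V(T)$ would thus have been flipped, falsifying $\sigma$. By the third statement, $|V(\sigma)\setminus V(T)|<w_0$.

The terms $T$ and $\sigma$ have no opposing literals, and their distance exceeds $w$ because $x$ is fresh. Hence $|V(T)\setminus V(\sigma)|>w_0+2k$, and $T$ always has at least $w_0$ indices outside $V(\sigma)\cup Z$.

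A trial for $\sigma$ is negative if $B$ meets every term of $\mathcal S(z)$ and misses $L(z)$. This has conditional probability at least $1-ke^{-pw_0}-kp\ge0.98$. So with high probability Step 3 does not give up. ■

### 4.3 Completing the stems

The learner cannot tell which counterexamples are fresh, and it cannot afford to run **Get-clean-pair** on all of them. It therefore runs the procedure on a small random fraction.

A *candidate* is any term within distance $w$ of a stored stem. There are never more than $\theta=k(2n+1)^w$ candidates. Let $M=\lceil\log_2\theta\rceil=\tilde O(k)$. Each candidate has weight 1 when it first appears. The weight updates below are those of Winnow [15].

**Algorithm Learn-DNF:** *Repeat the following steps until a hypothesis is confirmed.*

1. *Propose the hypothesis that calls an example positive when the candidates it satisfies have total weight at least $\theta$.*
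2. *On a negative counterexample, set the weight of every candidate it satisfies to zero.*
3. *On a positive counterexample $x$, double the weight of every candidate it satisfies. Then, with probability $1/M$, run* **Get-clean-pair**$(x)$, *and if a pair is returned, run* **Explore** *on it.*

**Theorem 7** *The class of $k$-term DNF formulas can be learned with $\tilde O(k\sqrt n+k^2)$ membership queries and $\tilde O(k^2)$ equivalence queries.*

**Proof:** Consider the run up to its first fault, if there is one. A spotted term is a candidate, and its weight is never set to zero. It is doubled only while it is less than $\theta$, and so at most $M$ times. Hence at most $kM$ positive counterexamples are not fresh.

By Theorems 5 and 6, each fresh counterexample leads to a new record or a fault with conditional probability at least $1/(2M)$. This can happen at most $k+1$ times. So the expected number of fresh counterexamples is at most $2(k+1)M$, and the expected number of positive counterexamples is at most $5kM$.

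New candidates contribute at most $\theta$ to the total weight over the whole run. A positive counterexample adds less than $\theta$, and a negative one removes at least $\theta$. So the negative counterexamples outnumber the positive ones by at most one. The expected number of equivalence queries is therefore $O(kM)=\tilde O(k^2)$.

The expected number of runs of **Get-clean-pair** is at most $5k$, each costing $\tilde O(\sqrt n+k)$. All calls of **Explore** together cost $\tilde O(k\sqrt n+k^2)$.

It remains to bound the probability of a fault. A record that is not good is stored with probability at most $4k^22^{-10k}<0.01$. There are $O(k^2)$ other opportunities for a fault in expectation, and each is passed with high probability. So we can make the total probability of a fault less than $0.1$. Stop the algorithm if either query count exceeds ten times our bound on its expectation. By Markov's inequality, it succeeds with probability at least $0.7$. ■

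### 4.4 Reducing the running time

The only slow part of **Learn-DNF** is its list of candidates. We shorten the list by letting the counterexamples choose where a stem may be altered.

**Theorem 8** *The class of $k$-term DNF formulas can be learned with $\tilde O(k\sqrt n)+\mathrm{poly}(k,\log n)$ queries in time $\mathrm{poly}(n)\cdot2^{O(k\log^2k)}$.*

**Proof:** Given a positive $x$ and a negative $y$, we can find a set $D(x,y)$ of at most $k$ indices where they differ, such that $\mathit{flip}(x,D(x,y))$ is negative. Begin with the set $D$ of all differing indices. While $|D|>k$, cut $D$ into $k+1$ nearly equal parts and remove a part whose removal leaves $\mathit{flip}(x,D)$ negative. Such a part exists, since some part misses $L(\mathit{flip}(x,D))$. This takes $O(k^2\log n)$ queries.

Maintain a set $R$ of indices, and admit only those candidates that differ from their stem inside $R$. After each counterexample, enlarge $R$ by two rules:

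(i) If the counterexample is positive, then for each stem of which it falsifies at most $w$ literals, add the indices of those literals.

(ii) Add $D(x,y)$ for every pair of a positive and a negative counterexample received so far.

For a spotted term $T$, fix the first stem $\sigma$ within distance $w$ of it. Let $T_R$ agree with $T$ inside $R$ and with $\sigma$ outside $R$. This is always a candidate, and it changes at most $w$ times. Consider a positive counterexample $x$ that satisfies $T$. There are three cases.

- If $x$ falsifies $T_R$, then rule (i) changes $T_R$.
- If $T_R$ has weight zero, then some negative counterexample $y$ satisfies $T_R$. The set $D(x,y)$ includes an index at which $y$ falsifies a literal of $T$. So rule (ii) changes $T_R$.
- Otherwise, the nonzero weight of $T_R$ is doubled.

Thus at most $M'=(w+1)(M+1)$ positive counterexamples satisfy $T$ after it is spotted.

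Run Step 3 of **Learn-DNF** with $M'$ in place of $M$. The proof of Theorem 7 applies to the original steps, and we stop after $O(kM')$ counterexamples. Both $|R|$ and the number of additional queries are then $\mathrm{poly}(k,\log n)$.

There are at most $k(2|R|+1)^w=(k\log n)^{O(w)}$ candidates. This is $2^{O(w\log w)}$ if $\log n\le w^2$, and is polynomial in $n$ otherwise. Since $w=O(k\log2k)$, the time bound follows. ■

## 5 Lower Bounds

We now show that both parts of the query bound are necessary. The idea is to hide a long string of bits in the target. With enough terms to spare, we can also ensure that each membership query depends on at most one of the bits.

**Theorem 9** *Let $k\le2^{n/8}$. Learning $k$-term DNF formulas requires $\tilde\Omega(k\sqrt n+k\min(k,n))$ queries. Learning monotone $k$-term DNF formulas requires $\tilde\Omega(k\sqrt n)$ queries.*

**Proof:** Let $d=\max(0,\lfloor\log_2k\rfloor-2)$. We use selector variables $U_{i,0},U_{i,1}$ for $1\le i\le d$, and data variables $X_1,\dots,X_m$. For a string $b$ of $N=2^dm$ bits $b_{s,j}$, define
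$$F_b=\sum_{i=1}^dU_{i,0}U_{i,1}\ +\sum_{s\in\{0,1\}^d}\ \prod_{i=1}^dU_{i,s_i}\prod_{j:\,b_{s,j}=1}X_j .$$
An example that satisfies none of the first $d$ terms satisfies the selector literals for at most one $s$. So on any fixed example, the value of $F_b$ is either independent of $b$, or is the NOR of the bits $b_{s,j}$ for a single $s$ and for those $j$ with $X_j=0$.

Our first family takes $m=\lfloor n/2\rfloor$. These formulas are monotone, have at most $k$ terms, and have $N=\Omega(kn)$. By Grover search and uncomputation, a membership query can be simulated to inverse-polynomial accuracy with $C=\tilde O(\sqrt n)$ quantum queries to the bits of $b$.

For the second family we may assume $k\ge6$. Take $m=\min(\lfloor k/6\rfloor,\lfloor n/4\rfloor)$, introduce variables $Y_1,\dots,Y_m$, and add the terms
$$Y_j\overline Y_{j+1}\quad(j<m),\qquad \overline X_j\overline Y_j\quad(j\le m),\qquad \overline X_jY_{j-1}\quad(j>1).$$
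There are still at most $k$ terms and $n$ variables, and now $N=\Omega(k\min(k,n))$. If none of the new terms is satisfied, then the sequence $Y$ is nondecreasing, and $X_j=0$ is possible only where $Y$ first equals 1. So at most one data variable is zero. A membership query can therefore be simulated with $C=O(1)$ queries to $b$.

In either family, let $e_{s,j}$ be the example in which the true selectors are exactly the $U_{i,s_i}$, the only false data variable is $X_j$, and (in the second family) $Y_l=1$ exactly when $l\ge j$. Its label is $1-b_{s,j}$. Put these $N$ examples in a fixed order. The adversary answers an equivalence query with the first of them on which the hypothesis is wrong, whenever there is one.

Suppose a learner succeeds with $q\le N$ queries. We simulate it with queries to $b$, maintaining a prefix of $b$ that has been determined. Given a hypothesis, we first look for an error within that prefix, at no cost. If there is none, we use Fact 2 to find the first error beyond it, which extends the prefix through that position. If there is no error at all, the hypothesis tells us all of $b$. These searches cost $\tilde O(q+\sqrt{qN})$ in total.

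We thus recover $b$ with probability at least $0.6$ using $\tilde O(qC+\sqrt{qN})$ queries to its bits. Even computing the parity of $b$ takes $N/2$ queries [5]. Hence $q=\tilde\Omega(N/C)$. This is $\tilde\Omega(k\sqrt n)$ for the first family and $\tilde\Omega(k\min(k,n))$ for the second. ■

The first family also gives the classical bound of $\tilde\Omega(kn)$ mentioned in the introduction. Until a hypothesis reveals $b$, each classical query has at most $N+1$ possible answers, while $b$ has $2^N$ possible values.
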